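# A Short Proof of Subexponential Local Search on Topological Orderings for Bayesian Network Structure Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian Network Structure Learning (BNSL) asks for a DAG whose parent sets have the largest possible total score. Grüttemeier, Komusiewicz, and Morawietz showed that the best DAG with a topological ordering within $r$ inversions of a given ordering can be found in randomized time $2^{O(\sqrt r\log r)}\cdot\mathrm{poly}(|I|)$, even under an additive weight constraint. We give a short, self-contained proof. It shows that their color coding can be omitted: the ordinary dynamic program over vertex subsets, run with a budget of $r$ inversions, visits only $O(n\cdot e^{\sqrt{8r}})$ subsets. The algorithm is thus deterministic and has no logarithm in the exponent, which answers a question of these authors. Changing one term of the recurrence gives the same result for their inversion-window distance.

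## 1 Introduction

A Bayesian network describes the dependencies among random variables by a directed acyclic graph (DAG). To learn this graph from data, one scores the candidate parent sets of each variable and then looks for an acyclic choice of parent sets with maximum total score. This is the NP-hard problem *Bayesian Network Structure Learning* (BNSL) [3]. An instance $I$ with $n$ variables can be solved in $2^n\cdot\mathrm{poly}(|I|)$ time by dynamic programming over subsets [7, 8].

For large $n$, a common alternative is hill climbing on orderings of the variables [9]. Grüttemeier, Komusiewicz, and Morawietz [6] studied steps that consist of up to $r$ *inversions*, that is, swaps of neighboring vertices. Their main result [6, Theorem 8] is a randomized algorithm that finds an optimal network in this neighborhood with probability at least $1-1/e$ in $2^{O(\sqrt r\log r)}\cdot\mathrm{poly}(|I|)$ time. It applies to a weighted generalization of BNSL. They extended it to the larger *inversion-window* neighborhood [6, Theorem 9] and asked, for both neighborhoods, whether the factor $\log r$ can be removed.

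**Our Results.** We prove both theorems with deterministic algorithms that run in $e^{\sqrt{8r}}\cdot\mathrm{poly}(|I|)$ time. We are not aware of an earlier answer to the question from [6].

The proof in [6] adapts a local search algorithm of Fomin, Lokshtanov, Raman, and Saurabh [4] for feedback arc sets in tournaments. It colors the vertices randomly, optimizes over the orderings that preserve the order within each color class, and bounds the number of subproblems by locating their "holes". It then applies a coloring lemma of Alon, Lokshtanov, and Saurabh [1] and repeats the experiment. Our proof consists of the subset recurrence, a one-line invariant, and one product estimate. It uses no result from the literature.

The closest earlier work besides [6] is by Fomin and Pilipczuk [5]. They solved ordering problems on tournaments without color coding by dynamic programming over small cuts, and we follow this strategy. The sets that we count are exactly the $r$-cuts of a transitive tournament, so the bound in Lemma 4 is theirs, even with the better exponent $\pi\sqrt{2r/3}$ [5, Lemma 5]. They obtain it by encoding cuts as integer partitions and invoking the Hardy–Ramanujan bound, and they enumerate cuts using maximum flows. Here, the count takes a few elementary lines, and no separate enumeration is needed because the recursion never leaves the family.

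## 2 Preliminaries

**Notation.** We write $[i,j]:=\{\ell\in\mathbb Z\mid i\le \ell\le j\}$. Every instance comes with an ordering $\tau$ of its vertex set $N$. We name the vertices by their positions, so that
$$N=[1,n]\qquad\text{and}\qquad\tau=(1,\dots,n).$$

**Orderings.** For an ordering $\sigma$ of $N$, the *inversions distance* $\mathrm{Inv}(\tau,\sigma)$ is the least number of inversions that turn $\tau$ into $\sigma$. In an ordering of any set $S\subseteq N$, two vertices form a *discordant pair* if the larger one comes first. We recall the classical identity
$$\mathrm{Inv}(\tau,\sigma)=\text{the number of discordant pairs of }\sigma. \tag{1}$$
It holds because an inversion changes the number of discordant pairs by exactly one, and every unsorted ordering has a discordant pair of neighbors.

## 3 Structure Learning with Multiscores

We use the weighted problem W-BNSL from [6]. Each vertex $v$ has an explicitly listed set $\mathcal F(v)$ of *multiscores* $(P,s,\omega)$. Here, $P\subseteq N\setminus\{v\}$ is a parent set, $s\in\mathbb N_0$ is a score, and $\omega\in\mathbb N_0$ is a weight. The total weight is limited by a number $k\in\mathbb N_0$. As in [6], $k$ is polynomially bounded in the input size $|I|$, and each $\mathcal F(v)$ contains a triple of the form $(\emptyset,s,0)$.

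**Definition 1.** A *layout* of $S\subseteq N$ consists of an ordering $\sigma$ of $S$ and, for each $v\in S$, a triple $(P_v,s_v,\omega_v)\in\mathcal F(v)$ such that all vertices of $P_v$ appear before $v$ on $\sigma$. Its *score* is $\sum_{v\in S}s_v$ and its *weight* is $\sum_{v\in S}\omega_v$.

For a distance $d$ on orderings, the local search problem is the following.

> **$d$-Local W-BNSL**
>
> **Input:** An instance $I=(N,\mathcal F,\tau,k,r)$ with $r\in\mathbb N_0$.
>
> **Task:** Among the layouts of $N$ with weight at most $k$ whose ordering $\sigma$ satisfies $d(\tau,\sigma)\le r$, find one of maximum score.

A layout of $N$ is just a DAG together with a topological ordering and a choice of multiscores for its parent sets. Hence, the arc set $\{(u,v)\mid u\in P_v\}$ of an optimal layout is a *solution* in the sense of [6]. The two distances that we consider never exceed $\binom n2$, so we assume $r\le\binom n2$.

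## 4 Deterministic Local Search for Inversions Distance

We build the ordering from right to left. The idea is that the set of vertices still to be placed stays close to an initial segment of $\tau$. We measure this by the sum of its elements.

**Definition 2.** The *excess* of $S\subseteq N$ is
$$\mathrm{ex}(S):=\sum_{v\in S}v\;-\;(1+2+\dots+|S|).$$
Let $\mathcal S_r$ be the family of all subsets of $N$ with excess at most $r$.

**Proposition 3.** *Inv-Local W-BNSL can be solved deterministically in $|\mathcal S_r|\cdot\mathrm{poly}(|I|)$ time.*

*Proof.* We add the two budgets to the subset recurrence for BNSL [7, 8]. Equivalently, we use the recurrence of [6] and give every vertex its own color.

*Algorithm.* For $S\subseteq N$, $k'\in[0,k]$, and $r'\in[0,r]$, let $T[S,k',r']$ be the maximum score of a layout of $S$ with weight at most $k'$ and at most $r'$ discordant pairs. Let $R(S,v):=|\{u\in S\mid u>v\}|$. Then $T[\emptyset,k',r']=0$, and for $S\neq\emptyset$,
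$$T[S,k',r']=\max_{\substack{v\in S\\ R(S,v)\le r'}}\ \ \max_{\substack{(P,s,\omega)\in\mathcal F(v)\\ P\subseteq S,\ \omega\le k'}}\Bigl(s+T\bigl[S\setminus\{v\},\,k'-\omega,\,r'-R(S,v)\bigr]\Bigr). \tag{2}$$
There is always an admissible choice, namely $v=\max S$ with a triple $(\emptyset,s,0)$. We evaluate $T[N,k,r]$ recursively and keep the computed entries in a balanced search tree, so that no entry is computed twice. Following the maximizing choices yields a layout with this score.

*Correctness.* A layout of $S$ that ends in $v$ consists of an arbitrary layout of $S\setminus\{v\}$ and an arbitrary triple $(P,s,\omega)\in\mathcal F(v)$ with $P\subseteq S$. Appending $v$ adds $s$ to the score, $\omega$ to the weight, and exactly $R(S,v)$ discordant pairs. This proves (2). By (1), $T[N,k,r]$ is the optimal score for $I$.

*Running Time.* We claim that every evaluated entry $T[S,k',r']$ satisfies
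$$\mathrm{ex}(S)+r'\le r. \tag{3}$$
This is the counterpart of the inequality on holes in [6, Claim 2]. It holds for the first call because $\mathrm{ex}(N)=0$. At most $v$ elements of $S$ lie in $[1,v]$, so for each $v\in S$,
$$\mathrm{ex}(S\setminus\{v\})-\mathrm{ex}(S)=|S|-v\le R(S,v).$$
A recursive call therefore raises the excess by at most the amount that it subtracts from $r'$, which proves (3). Thus, at most $|\mathcal S_r|\cdot(k+1)(r+1)$ entries are evaluated. Each takes polynomial time, apart from its recursive calls. ∎

It remains to count the sets of small excess. We use the familiar device of bounding coefficients by a value of their generating function; see [2, Chapter 14] for its use on partitions. In the language of partitions, the set $D$ below records the Frobenius coordinates.

**Lemma 4.** $|\mathcal S_r|\le (n+1)\cdot e^{1+\sqrt{8r}}$.

*Proof.* Fix $m\in[0,n]$, and let $c$ be the number of sets of size $m$ in $\mathcal S_r$. Such a set $S$ is determined by its symmetric difference $D$ with $[1,m]$. Since $S$ and $[1,m]$ have the same size,
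$$r\ \ge\ \mathrm{ex}(S)=\sum_{v\in S}(v-m)-\sum_{v\in[1,m]}(v-m)=\sum_{v\in D}|v-m|.$$
For every $t>0$, the inequality $1+x\le e^x$ now gives
$$c\cdot e^{-tr}\le\sum_{D\subseteq N}\prod_{v\in D}e^{-t|v-m|}=\prod_{v\in N}\bigl(1+e^{-t|v-m|}\bigr)\le\exp\Bigl(\sum_{j\in\mathbb Z}e^{-t|j|}\Bigr).$$
The last sum equals $1+2/(e^t-1)\le 1+2/t$. Hence, $c\le e^{1+tr+2/t}$. Taking $t=\sqrt{2/r}$, or $t\to\infty$ if $r=0$, gives $c\le e^{1+\sqrt{8r}}$. There are $n+1$ choices of $m$. ∎

Proposition 3 and Lemma 4 together prove the main theorem.

**Theorem 5.** *Inv-Local W-BNSL can be solved deterministically in $e^{\sqrt{8r}}\cdot\mathrm{poly}(|I|)$ time.*

## 5 Deterministic Local Search for Inversion-Window Distance

The *inversion-window distance* of [6] allows us to divide the positions of $\tau$ into intervals, called *windows*, and to spend a separate budget on each. More precisely, $\mathrm{InvWin}(\tau,\sigma)$ is the least $r$ for which there is a division such that $\sigma$ arises from $\tau$ by at most $r$ inversions inside each window and none between windows. In [6], this distance is handled by a second dynamic program that repeatedly calls the randomized algorithm. Here, it is enough to refill the budget in (2).

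Given an ordering of a set $S\subseteq N$, cut it after every proper nonempty prefix whose vertex set has the form $[1,m]$. We call the pieces its *blocks*. For an ordering $\sigma$ of $N$,
$$\mathrm{InvWin}(\tau,\sigma)\le r\iff\text{each block of $\sigma$ has at most $r$ discordant pairs.} \tag{4}$$
For the forward direction, note that each window keeps its vertex set and is therefore a union of blocks. By (1), it contains at most $r$ discordant pairs. For the converse, take the blocks as windows and apply (1) to each of them.

**Theorem 6.** *InvWin-Local W-BNSL can be solved deterministically in $e^{\sqrt{8r}}\cdot\mathrm{poly}(|I|)$ time.*

*Proof.* We modify the proof of Proposition 3.

*Algorithm.* Let $T[S,k',r']$ now be the maximum score of a layout of $S$ with weight at most $k'$, at most $r'$ discordant pairs in its last block, and at most $r$ in each other block. In (2), replace the argument $r'-R(S,v)$ by $r$ whenever $S\setminus\{v\}=[1,|S|-1]$. Everything else is unchanged.

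*Correctness.* Consider a layout of $S$ that ends in $v$. If $S\setminus\{v\}=[1,|S|-1]$, then $v$ is a block on its own and $R(S,v)=0$. The condition on the blocks then says that every block of the remaining ordering has at most $r$ discordant pairs, as in the modified recurrence.

Otherwise, $v$ extends the last block of the remaining ordering. The vertices before this block form a possibly empty set $[1,m]$, so they are smaller than $v$. Thus, all $R(S,v)$ new discordant pairs lie in the last block, and the term in (2) is correct as it stands. By (4), $T[N,k,r]$ is the optimal score for $I$.

*Running Time.* The budget is reset to $r$ only at sets of excess zero. Hence, (3) still holds, and Lemma 4 gives the claimed bound. ∎

## 6 Conclusion

For both distances, the inversion budget alone confines the subset dynamic program to $O(n\cdot e^{\sqrt{8r}})$ sets. For $r=\binom n2$, the neighborhoods contain every ordering. A running time of $2^{o(\sqrt r)}\cdot\mathrm{poly}(|I|)$ would therefore give a $2^{o(n)}\cdot\mathrm{poly}(|I|)$-time algorithm for BNSL itself. On the practical side, it would be interesting to measure which radii the recurrence can handle inside a hill-climbing solver.
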